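# Handling Curvatures of Both Signs in Bandit LQR Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online Linear Quadratic Regulator (LQR) control with bandit feedback when the cost curvatures vary over time and may be *negative*. Existing guarantees for heterogeneous curvatures depend on their partial sums, which suggests that negative curvature is simply subtracted. We show that it is not. The regret is governed by a nonnegative *effective curvature*, defined by a semidefinite program on the time axis. The dual of this program yields a controller, and the primal yields a lower bound. The two agree for every signed sequence, up to logarithms and a problem-dependent constant in the program. For example, indefinite costs inserted among costs of curvature $a$ erase the runs shorter than order $a^{-1/2}$, while no amount of negative curvature erases the longer runs. Thus $\widetilde O(\sqrt T)$ regret is possible even when the sum of the curvatures decreases linearly. Our controller is improper and knows the curvatures in advance, and we prove that both features are necessary.

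## 1. Introduction

Online LQR with partial observations concerns the system

$$\mathbf x_{t+1}=A\mathbf x_t+B\mathbf u_t+\boldsymbol\xi_t,\qquad \mathbf y_t=C\mathbf x_t+\mathbf e_t,$$

with costs $c_t(\mathbf y,\mathbf u)=\mathbf y^\top Q_t\mathbf y+\mathbf u^\top R_t\mathbf u$. Under bandit feedback, the learner sees $\mathbf y_t$, chooses $\mathbf u_t$, and is told only the number $c_t(\mathbf y_t,\mathbf u_t)$. Its regret against a policy class $\mathcal M$ is

$$\mathrm{Reg}_T=\sum_{t=1}^Tc_t(\mathbf y_t,\mathbf u_t)-\min_{M\in\mathcal M}\sum_{t=1}^Tc_t(\mathbf y_t(M),\mathbf u_t(M)).$$

For uniformly strongly convex costs, $\widetilde O(\sqrt T)$ regret is attainable (Cassel and Koren, 2020; Sun et al., 2023; Suggala et al., 2024). Yan, Wang and Zhao (2024) allow heterogeneous curvatures, $Q_t,R_t\succeq\alpha_tI$ with $\alpha_t\ge0$. Writing $\alpha_{1:t}=\sum_{s\le t}\alpha_s$, their bound for smooth costs is

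$$\widetilde O\Big(\sqrt T+\inf_{\lambda>0}\Big\{\lambda+\sum_t(\lambda+\alpha_{1:t})^{-1/2}\Big\}\Big).\tag{1.1}$$

In particular, $\widetilde O(\sqrt T)$ regret survives $T^{3/4}$ corrupted rounds of zero curvature.

A corrupted cost need not remain convex. For instance, a negative energy price rewards control effort, and indefinite costs are classical in optimal control (Willems, 1971). Formula (1.1) suggests that one round of curvature $-1$ undoes $1/a$ rounds of curvature $a$. This raises a question: *when curvatures take both signs, how much of the positive curvature can the learner still use?*

**Results.** We associate with each $\alpha\in[-1,1]^T$ an effective curvature $v\in[0,1]^T$ (Definition 1). We prove upper and lower bounds, up to logarithms, of

$$\Phi(v)=\max_{1\le n\le T}\ n^{3/4}\big(n^{3/5}+v_{1:n}\big)^{-1/4}.\tag{1.2}$$

The rule that produces $v$ shows that cancellation is local in time. Table 1 gives some consequences. For evenly spaced corruptions, the critical frequency is $\sqrt a$, whereas partial sums predict $a$. Also, if the first one percent of the costs have curvature $1$, then $\widetilde O(\sqrt T)$ regret is attainable even if all the others are indefinite.

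*Table 1. Clean rounds have curvature $a$ and corrupted rounds have curvature $-1$. Up to logarithms, each rate is attained on every problem and is unavoidable on one fixed problem. Here $c,c'$ are problem-dependent constants.*

| Corruption pattern | Regret |
|---|---|
| One corruption after every $\ell$ clean rounds, $\ell\le c/\sqrt a$ | $T^{3/5}$ |
| The same, with $\ell\ge c'/\sqrt a$ | $\min\{a^{-1/4}\sqrt T,\ T^{3/5}\}$ |
| $n$ clean rounds ($a=1$), then only corruptions | $\min\{T^{3/4}n^{-1/4},\ T^{3/5}\}$ |
| $N$ corruptions in the worst positions ($a=1$) | $\sqrt T+N^{3/5}$ |

**Techniques.** The controller explores slowly and withholds part of its exploration variance, following a profile given by the dual program. A localization identity from the theory of Schrödinger operators turns the withheld variance into a negative term in the regret. For the lower bound, the primal solution lets the adversary add telescoping costs that hide everything except the effective curvature.

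**Organization.** Section 2 gives the setting and earlier work. Section 3 presents the controller, its key analysis and the results. Section 4 concludes, and the appendices contain the remaining proofs.

## 2. Preliminaries

### 2.1. Problem Setup

The matrices $A,B,C$ are known, $\mathbf x_1=0$, and $T\ge4$.

**Assumption 1 (Stability).** The spectral radius of $A$ is less than $1$.

**Assumption 2 (Disturbance).** Each $\boldsymbol\xi_t$ and $\mathbf e_t$ is the sum of an adversarial part, fixed in advance, and a centered stochastic part. All parts have norm at most $W$. The stochastic parts are mutually independent, and that of $\mathbf e_t$ has covariance at least $\sigma I$, where $\sigma>0$.

**Assumption 3 (Cost).** We have $\alpha_tI\preceq Q_t,R_t\preceq\beta I$, where $\beta\ge1$ and the sequence $\alpha\in[-1,1]^T$ is given to the learner in advance. The costs are oblivious: $(Q_t,R_t)$ may depend on the adversary's private randomness and on the disturbances up to round $t$, but not on the learner's actions or randomness.

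Following Simchowitz et al. (2020), let $\mathbf y_t^{\rm nat}$ be the observation under zero input, with $\mathbf y_t^{\rm nat}=0$ for $t\le0$. The learner can compute it. The class $\mathcal M$ consists of the disturbance-response policies

$$\mathbf u_t(M)=\sum_{i=0}^{m-1}M^{[i]}\mathbf y^{\rm nat}_{t-i},\qquad \sum_i\|M^{[i]}\|_{\rm op}\le r.$$

A learner may use any square-integrable actions. It is *proper* if it selects $M_t\in\mathcal M$ before seeing $\mathbf y_t$ and plays $\mathbf u_t(M_t)$, as in Yan et al. (2024).

**Notations.** A *problem* is a tuple $(A,B,C,m,r,W,\sigma,\beta)$. The symbols $O,\Omega,\lesssim$ hide constants that depend only on the problem. We write $\alpha^\pm=\max\{\pm\alpha,0\}$, $\nabla f_t=f_t-f_{t-1}$, and $\mathcal D(f)=\sum_{t=2}^T(\nabla f_t)^2$.

### 2.2. Handling Curvature and Memory

Adaptation to nonnegative heterogeneous curvature began with Bartlett et al. (2007). Luo et al. (2022) treated bandit feedback, and Yan et al. (2024), the work closest to ours, treated control. Charikar et al. (2026) adapt to the curvature of possibly non-convex losses, with full information and no memory.

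For indefinite costs with memory, a general recipe is to regard the loss as linear in the first two moments of the policy and to mini-batch a linear bandit algorithm (Arora et al., 2012). This gives $\widetilde O(T^{2/3})$ regret and makes no use of curvature. Suggala et al. (2024) prove an $\widetilde\Omega(T^{2/3})$ lower bound for quadratic losses with memory. Their adversary adapts to past actions, so that bound does not apply here.

We borrow the following tools.

- The optimizer is Follow-the-Regularized-Leader (FTRL) with a self-concordant barrier (Abernethy et al., 2008), using the log-determinant of a moment matrix (cf. Zimmert and Lattimore, 2022). As in Yan et al. (2024), its stability follows from the Newton decrement.
- Delayed updates and one-point Hessian estimates appear in Sun et al. (2023) and Suggala et al. (2024), respectively.
- Identity (3.6) is the IMS localization formula (Cycon et al., 1987).
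- The lower bounds use storage functions (Willems, 1971) and the multi-scale random walk of Dekel et al. (2014).

## 3. Our Method

Section 3.1 defines the effective curvature. Section 3.2 shows how a learner can exploit it, and Section 3.3 states the regret bounds.

### 3.1. Reduction to Effective Curvature

**Definition 1.** Fix $\kappa\in(0,1]$ and put $\tilde\alpha_t=\kappa\alpha_t^+-\alpha_t^-$. A sequence $v\ge0$ is *$\kappa$-feasible* if

$$\sum_t\tilde\alpha_tf_t^2\le\sum_tv_tf_t^2+\mathcal D(f)\qquad\text{for all }f\in\mathbb R^T.\tag{3.1}$$

An *effective curvature* is a $\kappa$-feasible sequence with the smallest sum.

A continuous-time calculation motivates this definition. If $\dot b=\alpha+b^2$, then every path $w$ satisfies

$$\alpha w^2+(\dot w+bw)^2=\dot w^2+\tfrac{d}{dt}(bw^2).$$

So an added square can turn curvature into a telescoping term, as long as $b$ stays finite. For $\alpha=a>0$, the function $b$ blows up within time $\pi/\sqrt a$. Negative curvature can reset $b$, but only if it arrives before then.

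**Lemma 1.** An effective curvature satisfies $v_t\le\kappa\alpha_t^+$, with equality throughout if $\alpha\ge0$. Moreover, there are $\phi\in[0,1]^T$ and $b_0,\dots,b_T\in[-1,1]$, with $b_0=b_T=0$, such that

$$\tilde\alpha_t\phi_t^2-(\nabla\phi_t)^2=v_t-\nabla b_t\qquad(\phi_0:=\phi_1).\tag{3.2}$$

Next we write the total cost as a function of the policy sequence. After vectorizing and rescaling, $\mathcal M$ lies in the unit ball of $\mathbb R^d$. A policy $w$ plays $Y_tw$, where $Y_t$ is a bounded matrix formed from $\mathbf y^{\rm nat}_t,\dots,\mathbf y^{\rm nat}_{t-m+1}$. Playing $\mathbf u_s=Y_sw_s$ gives

$$(\mathbf y_t,\mathbf u_t)=(\mathbf y^{\rm nat}_t,0)+\sum_{s\le t}J_{t,s}w_s,\qquad \|J_{t,s}\|\lesssim\rho^{t-s},$$

for some $\rho\in(0,1)$. Let $P_t=\mathrm{diag}(Q_t,R_t)$. The total cost $F(w_1,\dots,w_T)$ is a quadratic polynomial, whose quadratic part is

$$\mathcal Q(x)=\sum_t\Big(\sum_{s\le t}J_{t,s}x_s\Big)^{\!\top}P_t\Big(\sum_{s\le t}J_{t,s}x_s\Big)=\sum_{s,s'}x_s^\top H_{s,s'}x_{s'},\qquad\|H_{s,s'}\|\lesssim\rho^{|s-s'|}.$$

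In particular, $\mathcal Q$ has operator norm $O(1)$. It need not be positive.

### 3.2. Signed Curvature with Memory

#### 3.2.1. The Controller

Take $v,\phi$ from Lemma 1 and set

$$\Lambda=K_3\Phi(v)\sqrt{\log T},\qquad\lambda_k=\frac{K_1\sqrt{k+1}}{\Lambda},\qquad\eta=\frac1{80K_2\Lambda}.$$

The constants $\kappa,K_1,K_2,K_3$ are fixed in this order in the proofs. If $\Lambda>T$, zero input has regret $O(\Lambda)$, so we assume $\Lambda\le T$.

**Windows.** Define the clock $\tau(t)=t^2/\Lambda^2$. Rounds whose clock readings differ by at least one are at least $\Lambda^2/(2T)$ apart. Since $\Phi(v)\ge\sqrt T/2$, a large $K_3$ ensures

$$\Lambda^2/(2T)\ge m,\qquad\rho^{\Lambda^2/(2T)}\le T^{-4}.\tag{3.3}$$

For $0\le k\le\lceil\tau(T)\rceil$, let $\chi_k(t)=\cos(\frac\pi2(\tau(t)-k))$ if $|\tau(t)-k|<1$, and zero otherwise. Then $\sum_k\chi_k^2=1$ and $k+1\le3T^2/\Lambda^2$. The support of $\chi_k$ lies in

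$$I_k=\{t\le T:k-1<\tau(t)\le k+2\},\qquad |I_k|\lesssim\Lambda/\sqrt{k+1}.$$

Split each window into three profiles whose squares sum to $\chi_k^2$:

$$p_k=\tfrac12\chi_k^2,\qquad h_k=\tfrac12\chi_k\phi,\qquad q_k=\chi_k\sqrt{1-\chi_k^2/4-\phi^2/4}.$$

The learner explores along $p_k$ and $q_k$, and withholds $h_k$.

**Moments.** Let $\mathcal X$ be the set of matrices

$$X=\begin{pmatrix}1&\bar w^\top\\ \bar w&\bar w\bar w^\top+\Sigma\end{pmatrix},\qquad\Sigma\succ0,\quad\operatorname{tr}X<3,$$

with barrier $\Psi(X)=-\log\det X-\log(3-\operatorname{tr}X)$. We identify a quadratic polynomial $\ell(w)$ with its symmetric matrix in the variables $(1,w)$. Then $\langle\ell,X\rangle$ is the expectation of $\ell$ under mean $\bar w$ and covariance $\Sigma$.

**Algorithm 1 (Signed-Curvature Bandit LQR Control).**

1. When window $k$ begins, compute
$$X_k=\arg\min_{X\in\mathcal X}\Big\{\eta\sum_{j\le k-7}\langle\hat\ell_j,X\rangle+\Psi(X)\Big\},$$
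with mean $\bar w_k$ and covariance $\Sigma_k$.
2. Draw $g_k,g'_k\in\mathbb R^d$ with independent coordinates, equal to $\pm\sqrt3$ with probability $1/6$ each and to $0$ otherwise.
3. In round $t$, play $\mathbf u_t=Y_tw_t$, where
$$\mu_t=\sum_k\chi_k(t)^2\bar w_k,\qquad w_t=\mu_t+\sum_k\Sigma_k^{1/2}\big(p_k(t)g_k+q_k(t)g_k'\big).$$
4. When $I_k$ ends, let $L_k$ be the total cost observed in $I_k$. Put $n_k=\min\{T,\lfloor\Lambda\sqrt{k+1}\rfloor\}$ and $o_k=\sum_{t\le n_k}v_t\mu_t/(\Lambda+v_{1:n_k})$. With $\zeta=\Sigma_k^{-1/2}(w-\bar w_k)$, set
$$\hat\ell_k(w)=L_k\Big[2g_k^\top\zeta+\tfrac12(g_k^\top\zeta)^2+\tfrac12(g_k'^\top\zeta)^2-\|\zeta\|^2\Big]+\lambda_k\|w-o_k\|^2.$$

All policies played, and hence all costs, are $O(1)$. Every optimization step is a convex program.

#### 3.2.2. Our Analysis

For a scalar profile $f$, let $fx$ denote pointwise multiplication in time. Define the vector $G_k$ and the symmetric matrix $S_k$ by

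$$G_k=\sum_s\chi_k(s)^2\frac{\partial F}{\partial w_s}(\mu),\qquad x^\top S_kx=\mathcal Q(p_kx)+\mathcal Q(q_kx)\quad(x\in\mathbb R^d).$$

The algorithm estimates the surrogate loss

$$\ell_k(w)=G_k^\top(w-\bar w_k)+(w-\bar w_k)^\top S_k(w-\bar w_k)+\lambda_k\|w-o_k\|^2.$$

**Lemma 2 (Stability).** For large $K_2$, every run of the algorithm satisfies $\|\bar w_{k+1}-\bar w_k\|\le(k+1)^{-1/2}$. It also satisfies, for all $U\in\mathcal X$,

$$\sum_k\langle\hat\ell_k,X_k-U\rangle\lesssim\Lambda\big(\Psi(U)-\Psi(X_0)+\log T\big).$$

**Lemma 3 (Estimation).** Condition on all costs and disturbances, and let $\mathcal F_k$ be generated by $(g_j,g_j')_{j\le k}$. Then $X_k$ is $\mathcal F_{k-5}$-measurable, and $\mathbb E[\hat\ell_k\mid\mathcal F_{k-3}]=\ell_k+O(T^{-2})$ coefficientwise. Moreover,

$$\mathbb EF(w_1,\dots,w_T)=\mathbb E\Big[F(\mu)+\sum_k\langle S_k,\Sigma_k\rangle\Big]+O(1).$$

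Let $w^\star$ be the best policy in hindsight, and put $\Delta_t=w^\star-\mu_t$ and $D_k=w^\star-\bar w_k$. The next theorem says that the surrogate undercharges $w^\star$ by the effective curvature, whatever the signs of the costs.

**Theorem 1 (Key Technical Result).** There are $\kappa\in(0,1]$ and $K_1$, depending only on the problem, such that

$$\mathbb E\,\mathcal Q(\Delta)\ge\mathbb E\Big[\sum_kD_k^\top S_kD_k+\sum_tv_t\|\Delta_t\|^2-\frac12\sum_k\lambda_k\|D_k\|^2\Big]-O(\Lambda\log T).$$

*Proof.* While $\tau\in[k,k+1]$, the clock has speed at most $2\sqrt{k+1}/\Lambda$. Lemma 2 therefore gives

$$\|\Delta_t-\Delta_s\|\lesssim|t-s|/\Lambda,\qquad\|\Delta_s\|^2\le2\|\Delta_t\|^2+O\big((t-s)^2/\Lambda^2\big).\tag{3.4}$$

On the support of $\chi_k$ we have $\|\Delta_t-D_k\|\lesssim(k+1)^{-1/2}$. Since $\mathcal Q$ and the vectors $\Delta_t,D_k$ are bounded,

$$\big|\mathcal Q(p_k\Delta)+\mathcal Q(q_k\Delta)-D_k^\top S_kD_k\big|\lesssim\frac{|I_k|}{\sqrt{k+1}}\lesssim\frac\Lambda{k+1}.\tag{3.5}$$

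These errors sum to $O(\Lambda\log T)$.

*Localization.* Let $f$ range over all the profiles $p_k,q_k,h_k$. Their squares sum to one, so

$$\mathcal Q(\Delta)-\sum_f\mathcal Q(f\Delta)=\frac12\sum_{s,s'}\sum_f(f_s-f_{s'})^2\,\Delta_s^\top H_{s,s'}\Delta_{s'}.\tag{3.6}$$

The profiles are uniformly Lipschitz in $(\tau,\phi)$, and at most three windows meet two consecutive rounds. Hence

$$\omega_t:=\sum_f(\nabla f_t)^2\lesssim(\nabla\phi_t)^2+t^2/\Lambda^4\qquad(t\ge2).$$

For $s<s'$, Cauchy–Schwarz gives $\sum_f(f_s-f_{s'})^2\le(s'-s)\sum_{s<t\le s'}\omega_t$. By (3.4) and the decay of $H_{s,s'}$, the absolute value of (3.6) is $O(\sum_t\omega_t\|\Delta_t\|^2+1)$.

*The withheld profiles.* Recall that $\sum_kh_k^2=\phi^2/4$, and consider the contribution of $P_t$ to $\sum_k\mathcal Q(h_k\Delta)$. If $\alpha_t\ge0$, keeping only the input coordinates bounds it below by $\frac14\alpha_t\phi_t^2\|Y_t\Delta_t\|^2$. If $\alpha_t<0$, Cauchy–Schwarz bounds it below by

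$$-O\Big(\alpha_t^-\sum_{s\le t}\rho^{t-s}\phi_s^2\|\Delta_s\|^2\Big).$$

Insert $\phi_s^2\le2\phi_t^2+2(t-s)\sum_{s<j\le t}(\nabla\phi_j)^2$, and use (3.4) and $\alpha_t^-\le1$. Summing over $t$ yields

$$\sum_k\mathcal Q(h_k\Delta)\ge\frac14\sum_t\alpha_t^+\phi_t^2\|Y_t\Delta_t\|^2-O\Big(1+\sum_t\big[\alpha_t^-\phi_t^2+(\nabla\phi_t)^2\big]\|\Delta_t\|^2\Big).$$

*Excitation.* Let $\mathcal E_t$ be generated by both players' private randomness and the disturbances up to round $t$. By Assumption 2, there is a constant $c_0>0$ with $\mathbb E[Y_t^\top Y_t\mid\mathcal E_{t-m}]\succeq4c_0I$ for $t>m$. The first $m$ rounds contribute only $O(1)$.

Put $\Xi_t=\alpha_t^+\phi_t^2(Y_t^\top Y_t-\mathbb E[Y_t^\top Y_t\mid\mathcal E_{t-m}])$. The mean $\mu_t$ uses only feedback with clock reading below $\tau(t)-4$, so it is $\mathcal E_{t-m}$-measurable by (3.3). In each of the sums

$$\sum_t\Xi_t,\qquad\sum_t\Xi_t\mu_t,\qquad\sum_t\mu_t^\top\Xi_t\mu_t,$$

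the terms are bounded, and terms at least $m$ apart are orthogonal in $L^2$. Each sum therefore has $L^2$ norm $O(\sqrt T)$. Since $\|w^\star\|\le1$, we obtain $\mathbb E|\sum_t\Delta_t^\top\Xi_t\Delta_t|=O(\sqrt T)$, although $w^\star$ is random.

*Conclusion.* Combining these estimates, in expectation and up to $O(\Lambda\log T)$, the quantity $\mathcal Q(\Delta)-\sum_kD_k^\top S_kD_k$ is at least

$$\sum_t\Big[c_0\alpha_t^+\phi_t^2-K_0\big(\alpha_t^-\phi_t^2+(\nabla\phi_t)^2+t^2/\Lambda^4\big)\Big]\|\Delta_t\|^2.$$

Here $K_0\ge\max\{1,c_0\}$ depends only on the problem, and not on $\phi$ or the algorithm's constants. Choose $\kappa=c_0/K_0$. By (3.2), the bracket equals $K_0(v_t-\nabla b_t-t^2/\Lambda^4)$.

Summation by parts and (3.4) give $|\sum_t\nabla b_t\|\Delta_t\|^2|\lesssim T/\Lambda\le\Lambda$. Finally, $\|\Delta_t\|^2\le\sum_k\chi_k(t)^2\|D_k\|^2$, and

$$K_0\sum_t\chi_k(t)^2\,t^2/\Lambda^4\lesssim\sqrt{k+1}/\Lambda.$$

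The left side is thus at most $\lambda_k/2$ for large $K_1$. ∎

### 3.3. Back to Bandit LQR Control

**Theorem 2 (Upper bound).** For every problem there is $\kappa\in(0,1]$ such that, for every $\alpha\in[-1,1]^T$ with effective curvature $v$, Algorithm 1 satisfies

$$\mathbb E\,\mathrm{Reg}_T=O\big(\Phi(v)\log^{3/2}T\big).$$

**Theorem 3 (Lower bound).** For every $\kappa\in(0,1]$ there is a problem with two states, one input and three outputs that has the following property. For every $\alpha\in[-1,1]^T$, every $\kappa$-feasible $v\in[0,1]^T$ and every learner, some environment satisfying Assumptions 2–3 forces

$$\mathbb E\,\mathrm{Reg}_T=\Omega\big(\Phi(v)\log^{-3/2}T\big).$$

**Remark 1.** Together, the theorems give a characterization. A family of signed sequences admits $\widetilde O(T^\gamma)$ regret on every problem if and only if its effective curvatures satisfy $\Phi(v)=\widetilde O(T^\gamma)$ for every fixed $\kappa$. On a single problem, the two theorems use different values of $\kappa$. In Table 1 this changes only constants. ◁

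**Remark 2.** The lower bounds use costs that depend on the disturbances realized so far, as Assumption 3 permits. We do not claim them for costs independent of the stochastic noise. ◁

① **Indefinite Corruptions.** Suppose $\alpha_t\in\{a,-1\}$ with $a\in(0,1]$, and at least one round is corrupted. Let $v_t^{(\ell)}=a$ if $t$ lies in a maximal run of at least $\ell$ clean rounds, and let $v^{(\ell)}_t=0$ otherwise.

**Corollary 1.** On every problem, Algorithm 1 has regret $\widetilde O(\Phi(v^{(\ell)}))$ with $\ell=2\pi/\sqrt{\kappa a}$. On one fixed problem, every learner has worst-case regret $\widetilde\Omega(\Phi(v^{(\ell)}))$ with $\ell=1/(2\sqrt a)$.

The corrupted rounds thus matter only through the runs that they leave intact. This gives Table 1. In particular, $\widetilde O(\sqrt T)$ regret survives any $T^{5/6}$ indefinite corruptions, and the exponent $5/6$ is optimal.

② **Nonnegative Curvature.** If $\alpha\ge0$, then $v=\kappa\alpha$ and nothing cancels. The resulting bound is at most of order $\max_n\min\{n^{2/3},n/\sqrt{\alpha_{1:n}}\}$, so it never exceeds (1.1), up to logarithms. However, the algorithm of Yan et al. (2024) is proper and sees $\alpha_t$ only after acting. With signed curvatures, either restriction has a polynomial price.

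③ **Advance Notice and Improper Learning.**

**Proposition 1.** There are a problem and a constant $c>0$ for which the following hold.

- *(i)* Fix $a,p>0$ with $3a\le p\le c\sqrt a$. Let the $\alpha_t$ be independent, equal to $-1$ with probability $p$ and to $a$ otherwise. If they are announced in advance, the regret is $\widetilde O(\sqrt T)$. If $\alpha_t$ is revealed only after $\mathbf u_t$ is chosen, the minimax regret is $\widetilde\Omega(T^{3/5})$.
- *(ii)* If $\alpha\equiv-1$, every proper learner has worst-case regret $\widetilde\Omega(T^{2/3})$, while Algorithm 1 has regret $\widetilde O(T^{3/5})$.

## 4. Conclusion and Future Directions

Negative curvature cancels positive curvature only as far as a telescoping cost can connect the two. Inequality (3.1) measures what remains, and duality turns that measurement into both a controller and a lower bound.

Two questions remain open. One is the exact threshold constant for a given system. The other is how much lookahead is needed, since Proposition 1 compares only full advance notice with none.

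## A. Omitted Proof of Section 3.1 (Effective Curvature)

*Proof of Lemma 1.* Let $\Gamma$ be the matrix of the form $\sum_t\tilde\alpha_tf_t^2-\mathcal D(f)$. The program $\min\{v_{1:T}:v\ge0,\ \mathrm{diag}(v)\succeq\Gamma\}$ is strictly feasible. By semidefinite duality, its value equals $\langle\Gamma,Z\rangle$ for some $Z\succeq0$ with $Z_{tt}\le1$.

Set $\phi_t=\sqrt{Z_{tt}}$, as in Zhang (2000). The off-diagonal entries of $\Gamma$ are nonnegative, so

$$\phi^\top\Gamma\phi\ge\langle\Gamma,Z\rangle=v_{1:T}\ge\sum_tv_t\phi_t^2\ge\phi^\top\Gamma\phi.$$

Equality holds throughout. Hence $v_t\phi_t^2=v_t$ and $(\mathrm{diag}(v)-\Gamma)\phi=0$. Put $\phi_{T+1}=\phi_T$ and multiply row $t$ by $\phi_t$ to get

$$v_t=\tilde\alpha_t\phi_t^2+\phi_t(\phi_{t+1}-2\phi_t+\phi_{t-1}).$$

This is (3.2) with $b_t=\phi_t(\phi_{t+1}-\phi_t)$.

If $v_t>0$, then $\phi_t=1$ and the second difference is nonpositive, so $v_t\le\tilde\alpha_t$. If $\alpha\ge0$, taking $f\equiv1$ in (3.1) then forces $v=\kappa\alpha$. ∎

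## B. Omitted Proofs of Section 3.2 (Stability and Estimation)

Let $\|\cdot\|_X$ be the Hessian norm of $\Psi$ on $\mathcal X$, with dual $\|\cdot\|_X^*$. We use two standard facts about self-concordant functions (Nesterov and Nemirovskii, 1994).

- (a) Let $f$ be $\Psi$ plus a linear function, with minimizer $X^*$ and gradient $f'$. If $\|f'(X)\|_X^*\le1/2$, then $\|X-X^*\|_X\le2\|f'(X)\|_X^*$.
- (b) If $\|X'-X\|_X=\delta<1$, the norms at $X$ and $X'$ agree within a factor $(1-\delta)^{-1}$.

*Proof of Lemma 2.* We have $\|V\|_X\ge\|X^{-1/2}VX^{-1/2}\|_F\ge\|V\|_F/3$. Consequently, $\|\hat\ell_k\|^*_{X_k}\le\|X_k^{1/2}\hat\ell_kX_k^{1/2}\|_F$. This is the Frobenius norm of the matrix of $\hat\ell_k$ in the variables $(1,\zeta)$, which is $O(|I_k|+\lambda_k)$. For large $K_2$, it is at most $\gamma_k:=K_2\Lambda/\sqrt{k+1}$.

Put $\gamma_k=0$ for $k<0$. We claim that

$$\|X_{k+1}-X_k\|_{X_k}\le4\eta\gamma_{k-6}\le1/20.$$

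This is trivial for $k<6$. If it holds for all earlier indices, then (b) gives $\|\hat\ell_{k-6}\|_{X_k}^*\le2\gamma_{k-6}$. The gradient at $X_k$ of the next objective is $\eta\hat\ell_{k-6}$, so (a) proves the claim. For $k\ge6$, it follows that

$$\|\bar w_{k+1}-\bar w_k\|\le\frac3{20\sqrt{k-5}}\le\frac1{\sqrt{k+1}}.$$

The be-the-leader inequality gives $\sum_k\langle\hat\ell_k,X_{k+7}-U\rangle\le(\Psi(U)-\Psi(X_0))/\eta$. By the claim and (b),

$$\sum_k\langle\hat\ell_k,X_k-X_{k+7}\rangle\le8\eta\sum_k\gamma_k\sum_{j=k-6}^k\gamma_j\le56\eta\sum_k\gamma_k^2\lesssim\Lambda\log T.\qquad∎$$

*Proof of Lemma 3.* The rounds up to the end of $I_k$ involve only windows $j\le k+2$. By induction, $\hat\ell_k$ is $\mathcal F_{k+2}$-measurable and $X_k$ is $\mathcal F_{k-5}$-measurable. Given $\mathcal F_{k-3}$, the matrices $X_0,\dots,X_{k+2}$ and the center $o_k$ are therefore fixed. Moreover, $L_k$ is a quadratic polynomial in the independent vectors $g_j,g_j'$ with $|j-k|\le2$.

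Write $J_t[f]=\sum_{s\le t}J_{t,s}f_s$. For $t\notin I_k$, both $J_t[p_k]$ and $J_t[q_k]$ are $O(T^{-4})$ by (3.3). Likewise, the perturbations of windows $j\le k-3$ change $(\mathbf y_t,\mathbf u_t)$ by $O(T^{-4})$ for $t\in I_k$. Hence the linear coefficient of $g_k$ in $L_k$ is

$$\tfrac12\Sigma_k^{1/2}\big(G_k+O(T^{-2})\big).$$

The diagonal quadratic blocks of $g_k$ and $g_k'$ sum to $\Sigma_k^{1/2}(S_k+O(T^{-2}))\Sigma_k^{1/2}$.

The coordinates of these vectors share their first four moments with a standard Gaussian. So any $f(g)=f_0+b^\top g+g^\top Sg$, with $S$ symmetric, satisfies

$$\mathbb E[f(g)g]=b,\qquad\mathbb E[f(g)(gg^\top-I)]=2S.$$

Substitute these identities into $\hat\ell_k$. The factors $\Sigma_k^{\pm1/2}$ cancel exactly, which proves the estimate for $\mathbb E[\hat\ell_k\mid\mathcal F_{k-3}]$.

For the last claim, take $k\le\tau(t)<k+1$ and condition on $\mathcal F_{k-2}$. The mean path up to round $t$ is then fixed. The perturbations of windows $k-1,k,k+1$ are independent and centered, and older ones contribute $O(T^{-4})$. Thus the expected cost in round $t$ exceeds that of the mean path by

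$$\sum_j\big\langle J_t[p_j]^\top P_tJ_t[p_j]+J_t[q_j]^\top P_tJ_t[q_j],\ \Sigma_j\big\rangle+O(T^{-2}).$$

Summing over $t$ finishes the proof. ∎

## C. Omitted Proofs of Section 3.3 (Bandit LQR Control)

### C.1. Proof of Theorem 2

Condition on the costs and disturbances, which fixes $w^\star$. Let $X^\star=(1,w^\star)(1,w^\star)^\top$ and $U=(1-1/T)X^\star+X_0/T$. Then $\Psi(U)-\Psi(X_0)\le(d+2)\log T$.

Take expectations in Lemma 2, and use Lemma 3 to replace $\hat\ell_k$ by $\ell_k$. The coefficients of the $\ell_k$ have total size $O(T)$, so replacing $U$ by $X^\star$ costs $O(1)$. Dropping the nonnegative terms $\lambda_k\operatorname{tr}\Sigma_k$ gives

$$\mathbb E\sum_k\big[\langle S_k,\Sigma_k\rangle-G_k^\top D_k-D_k^\top S_kD_k\big]\le O(\Lambda\log T)+\mathbb E\sum_k\lambda_k\big[\|w^\star-o_k\|^2-\|\bar w_k-o_k\|^2\big].$$

Since $\Delta_t=\sum_k\chi_k(t)^2D_k$, the cost of $w^\star$ is exactly $F(\mu)+\sum_kG_k^\top D_k+\mathcal Q(\Delta)$. Now average over the environment. Lemma 3, Theorem 1 and the inequality $\frac12\|D_k\|^2\le\|w^\star-o_k\|^2+\|\bar w_k-o_k\|^2$ give

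$$\mathbb E\,\mathrm{Reg}_T\le O(\Lambda\log T)+\mathbb E\Big[2\sum_k\lambda_k\|w^\star-o_k\|^2-\mathcal N\Big],\qquad\mathcal N=\sum_tv_t\|\Delta_t\|^2.\tag{C.1}$$

The center $o_k$ is a weighted average of the origin and the points $\mu_t$. Jensen's inequality gives $\|w^\star-o_k\|^2\le(\Lambda+\mathcal N)/(\Lambda+v_{1:n_k})$.

Write $\Phi=\Phi(v)$. By (1.2), each $n$ satisfies either $n^3\le2\Phi^4v_{1:n}$ or $n^{12/5}\le2\Phi^4$. In both cases, $n^3\le3\Phi^4(\Lambda+v_{1:n})$. Since $n_k\ge\Lambda\sqrt{k+1}/2$,

$$2\sum_k\frac{\lambda_k}{\Lambda+v_{1:n_k}}\le48K_1\frac{\Phi^4}{\Lambda^4}\sum_k\frac1{k+1}\le1$$

for large $K_3$. The bracket in (C.1) is therefore at most $\Lambda$. ∎

### C.2. A Testing Lemma

We use the random walk of Dekel et al. (2014). A round $t$ has *level* $j$ if it is an odd multiple of $2^j$, and its parent is $t^\flat=t-2^j$. Let $\nu_0=0$, and let the increments $\nu_t-\nu_{t^\flat}$ be independent $N(0,s_0^2)$, where $s_0=1/(4\log_2T)$. Let $\bar\nu_t$ be $\nu_t$ clipped to $[-1,1]$.

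**Lemma 4.** Let $\theta$ be an independent uniform sign and let $n\le T$. For $t=1,\dots,n$, a learner chooses $w_t\in\mathbb R$ and observes $\bar\nu_t-\varepsilon\theta w_t$. It then outputs a guess $\hat\theta$. With $w_0=0$ and $\mathcal I=\sum_{t\le n}(w_t-w_{t^\flat})^2$,

$$\Pr\big(\hat\theta=\theta\ \text{ and }\ \mathcal I\le s_0^2/(4\varepsilon^2)\big)\le7/8.$$

*Proof.* Each $\nu_t$ has variance at most $1/(8\log_2T)$. So clipping occurs in some round with probability at most $2T^{-3}\le1/8$.

Consider unclipped observations. Stop the learner just before the observation at which the running sum $\mathcal I$ first exceeds the threshold. Given the past, observation $t$ is Gaussian with variance $s_0^2$, and its means under $\theta=\pm1$ differ by $2\varepsilon(w_t-w_{t^\flat})$. By the chain rule, the two stopped transcripts have KL divergence at most $1/2$. By Pinsker's inequality, a guess based on them is correct with probability at most $3/4$. ∎

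### C.3. Proof of Theorem 3

**The system.** Put $\epsilon^2=\kappa/8$ and $m=r=1$. Take the two-step shift register

$$\mathbf y_t=(\epsilon\mathbf u_{t-1},\ \epsilon\mathbf u_{t-2},\ 0)+\mathbf e_t.$$

The coordinates of $\mathbf e_t$ are independent uniform signs, except that the third is multiplied by $r_t$. Here $r_t=\epsilon$ if $\alpha_t\ge0$, and $r_t=1$ otherwise. Define the scalar $w_t=\mathbf u_t/\mathbf e_t^{(3)}$. The policy $M=(0,0,w)$ has $w_t\equiv w$.

Given the disturbances up to round $t$, the vector $(1,w_{t-1},w_{t-2})$ is a linear function of $\mathbf y_t$ with coefficients $O(\epsilon^{-3})$. For a suitable $\beta$, Assumption 3 therefore permits the cost

$$\alpha_t\mathbf u_t^2+\alpha_t^+\|\mathbf y_t\|^2+\psi_t(w_{t-1},w_{t-2}),\tag{C.2}$$

where $\psi_t$ is any nonnegative quadratic polynomial with coefficients bounded by a fixed absolute constant.

In round $T$ we use $R_T=1$ instead of $\alpha_T$, and account for that term separately. In the formulas below, we set $w_{-1}=w_0=w_T=0$ and $\mathcal D_0(w)=\sum_{t=1}^T(\nabla w_t)^2$.

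**Hiding the curvature.** Up to a constant independent of the actions, the first two terms of (C.2) have expected total $\mathbb E\sum_{t<T}V_tw_t^2$, where

$$V_t=r_t^2\big(\alpha_t+\epsilon^2\alpha_{t+1}^++\epsilon^2\alpha_{t+2}^+\big),\qquad\alpha_{T+1}=0.$$

Use $w_{t-1}^2\le2w_t^2+2(\nabla w_t)^2$ and $w_{t-2}^2\le3w_t^2+3(\nabla w_t)^2+3(\nabla w_{t-1})^2$, followed by (3.1). This gives

$$\sum_tV_tw_t^2\le\sum_t(6\epsilon^2\alpha_t^+-\alpha_t^-)w_t^2+8\epsilon^2\mathcal D_0(w)\le\sum_tv_tw_t^2+2\mathcal D_0(w).$$

Hence $3\mathcal D_0(w)+\sum_t(v_t-V_t)w_t^2$ is a positive definite tridiagonal form in $w_1,\dots,w_{T-1}$. Its diagonal entries are at most $8$. Its Cholesky factorization writes it as a sum of squares with bounded coefficients, each involving at most two consecutive variables.

Put each square into $\psi_{t+1}$, where $w_t$ is its last variable. Up to a constant, the expected total cost is now

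$$\mathbb E\Big[3\mathcal D_0(w)+\sum_tv_tw_t^2\Big].$$

**Hiding the optimum.** Fix $n<T$ and a uniform sign $\theta$. Put

$$a=128\,\frac{n^{3/5}+v_{1:n}}n\le256,\qquad\delta^4=\frac{c}{a^{5/2}\,n\log^3T},$$

where $c$ is a small absolute constant. Then $\delta\le1$. Add to $\psi_{t+1}$ the term

$$\begin{cases}a(w_t-\theta\delta)^2+1+\bar\nu_t,&t\le n,\\ v_t(w_t-2\theta\delta)^2,&n<t<T.\end{cases}$$

For $t>n$, the function $v_tw^2+v_t(w-2\theta\delta)^2$ is minimized at $w=\theta\delta$. The policy $w\equiv\theta\delta$ pays at most $7\delta^2$ through $3\mathcal D_0$ and $R_T$. Comparing with it gives

$$\mathbb E\,\mathrm{Reg}_T\ge\mathbb E\mathcal J-\delta^2(v_{1:n}+7),\qquad\mathcal J=\sum_{t\le n}\big[(\nabla w_t)^2+a(w_t-\theta\delta)^2\big].\tag{C.3}$$

While choosing $w_1,\dots,w_n$, the learner has no more information about $\theta$ than in Lemma 4 with $\varepsilon=2a\delta$.

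**The price of information.** Let $E=\sum_{t\le n}[(\nabla w_t)^2+aw_t^2]$ and $\ell=\lceil a^{-1/2}\rceil$. We bound the contribution of each level $j$ to $\mathcal I$.

If $2^j\le\ell$, the intervals $(t^\flat,t]$ of that level are disjoint, so Cauchy–Schwarz bounds the contribution by $\ell E$.

If $2^j>\ell$, the contribution is at most $2\sum w_t^2$, summed over the positive multiples $t\le n$ of $2^j$. For each such $t$,

$$w_t^2\le\sum_{t-\ell<s\le t}\Big[\frac2\ell w_s^2+2\ell(\nabla w_s)^2\Big].$$

These ranges are disjoint and $1/\ell\le a\ell$, so the contribution is at most $4\ell E$. Summing over the levels gives $\mathcal I\lesssim a^{-1/2}E\log T$.

Now suppose that $\mathcal J<an\delta^2$. Then $\theta\sum_{t\le n}w_t>0$ and $E\le4an\delta^2$. For small $c$, the latter implies $\mathcal I\le s_0^2/(4\varepsilon^2)$. By Lemma 4, this event has probability at most $7/8$. Thus $\mathbb E\mathcal J\ge an\delta^2/8$, and (C.3) yields

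$$\mathbb E\,\mathrm{Reg}_T\ge\frac{an\delta^2}{16}=\Omega\Big(\frac{n^{3/4}(n^{3/5}+v_{1:n})^{-1/4}}{\log^{3/2}T}\Big).$$

Maximize over $n<T$. Omitting $n=T$ changes $\Phi(v)$ by at most a constant factor. ∎

### C.4. Proof of Corollary 1

*Upper bound.* Let $I$ be a clean interval with $|I|\ge\ell=2\pi/\sqrt{\kappa a}$. Apply (3.1) to the function equal to $\sin(\pi j/(|I|+1))$ at the $j$-th round of $I$, and zero elsewhere. This gives

$$\sum_{t\in I}v_t\ge\frac{\kappa a(|I|+1)}2-\frac{\pi^2}{|I|+1}\ge\frac{\kappa a|I|}4.$$

Apply this to the long runs within $[1,n]$. At most one of them is cut to a length below $\ell$, so $v_{1:n}\ge\frac\kappa4(v_{1:n}^{(\ell)}-a\ell)$. Since $a\ell=O(1)$, we have $\Phi(v)\lesssim\Phi(v^{(\ell)})$, and Theorem 2 applies.

*Lower bound.* Let $I$ be a maximal clean run with $|I|<\ell=1/(2\sqrt a)$, and choose an adjacent corrupted round $s$. Let $\mathcal D_I(f)$ be the sum of squared differences along $I\cup\{s\}$. For $t\in I$ we have $f_t^2\le2f_s^2+2|I|\mathcal D_I(f)$. Hence

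$$a\sum_{t\in I}f_t^2\le\tfrac12f_s^2+\tfrac12\mathcal D_I(f).$$

Different runs use different edges, and each corrupted round is used at most twice. So $v^{(\ell)}$ is $1$-feasible, and Theorem 3 applies with $\kappa=1$. ∎

The first three rows of Table 1 follow by substitution into (1.2). For the last row, $N$ corruptions leave $v_{1:n}^{(\ell)}\ge n-O(N+1)$, which gives $\Phi=O(\sqrt T+N^{3/5})$. Placing the corruptions first attains this order.

### C.5. Proof of Proposition 1

Use the system of Appendix C.3 with $\epsilon=1$ and $r_t\equiv1$.

*(i) Announced curvatures.* Divide time into blocks of length $\ell=\lceil2\pi/\sqrt{\kappa a}\rceil$. For small $c$, each block is clean with probability at least $1-p\ell\ge1/2$, independently. By a Chernoff bound, with probability $1-O(1/T)$, every prefix of length at least $\sqrt T$ has at least a quarter of its complete blocks clean. On this event, $\Phi(v)=O(\sqrt T)$ by Appendix C.4. Otherwise the regret is $O(T)$.

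*Unannounced curvatures.* Replace $\alpha_t^+\|\mathbf y_t\|^2$ in (C.2) by $a\|\mathbf y_t\|^2$. The action $w_t$ is independent of $\alpha_t$, and $\mathbb E\alpha_t\le a-p\le-2a$. So the first two terms have expected total $\mathbb E\sum_tV_tw_t^2$ plus a constant, with deterministic $V_t\in[-1,0]$. The rest of Appendix C.3 applies with $v=0$ and gives $\widetilde\Omega(T^{3/5})$.

*(ii)* The upper bound is Theorem 2. For the lower bound, put $n=T-1$ and $\delta=c_1n^{-1/3}/\log T$, with $c_1$ small. Use $R_t=-(1+\delta)/2$, and in round $t+1$ charge the output cost

$$(\nabla w_t)^2+\tfrac\delta2(w_t-\theta)^2+1+\bar\nu_t.$$

Up to constants, the cost associated with $w_t$ is $(\nabla w_t)^2-w_t^2/2-\delta\theta w_t$.

Let $z_t$ be the third entry of $M_t$. Because the learner is proper, $w_t-z_t$ is centered given the past, and $(w_t-z_t)^2\le2(1-z_t^2)$. Also, $\mathbb E(\nabla w_t)^2\ge\mathbb E(w_t-z_t)^2$. Comparing with the policy $w\equiv\theta$ gives $\mathbb E\,\mathrm{Reg}_T\ge\mathbb E\mathcal J-O(1)$, where

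$$\mathcal J=\tfrac12E+\delta\sum_{t\le n}(1-\theta z_t),\qquad E=\sum_{t\le n}\big[1-z_t^2+(\nabla w_t)^2\big].$$

Let $\varsigma_t\in\{\pm1\}$ be the sign of $z_t$. Then $(w_t-\varsigma_t)^2\le6(1-z_t^2)$, so $\sum_{t=2}^n(\nabla\varsigma_t)^2\lesssim E$. For a sequence of signs and $t^\flat\ge1$,

$$(\varsigma_t-\varsigma_{t^\flat})^2\le\sum_{t^\flat<s\le t}(\nabla\varsigma_s)^2.$$

Each level has at most one round with $t^\flat=0$, and that round contributes $w_t^2\le3$. Each level therefore contributes $O(E+1)$ to $\mathcal I$.

If $\mathcal J<\delta n$, then $\theta\sum_tz_t>0$ and $\mathcal I\lesssim(\delta n+1)\log T$. For small $c_1$, this implies $\mathcal I\le s_0^2/(4\delta^2)$. Lemma 4 with $\varepsilon=\delta$ now gives $\mathbb E\mathcal J\ge\delta n/8=\widetilde\Omega(T^{2/3})$. ∎
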